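\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\G}{\mathscr G}
\newcommand{\I}{\mathscr I}
\newcommand{\Loss}{\mathscr L}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Noisy SOLO FTRL algorithm and the cost of tacit collusion\\
under common transfer prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a firm whose $N$ divisions exchange $d$ commodities during $T$ periods at common, bounded transfer prices. The divisions have bounded outputs and Lipschitz, $\sigma$-strongly concave profit functions, $0\le\sigma\le1$. They observe the prices but not each other's quantities, and each of them is either myopic or fully patient. The loss of the firm is the larger of the optimality gap and the maximal accumulated imbalance, per division and period. Let $\varepsilon$ be the average gain that a division can obtain by changing its strategy, and put $R_N=\min\{N^{-1/2},\sigma^{-1/3}N^{-2/3}\}$. We show that the SOLO FTRL algorithm with added noise has loss at most $2\varepsilon+O(R_N+T^{-1/2})$, however the profit functions vary in time. Our main result is the converse. For $d\ge2$ and any constant $A$, no price rule guarantees the loss $A\varepsilon+o(R_N)$, even if it observes all individual quantities and the profit functions are fixed. The reason is a tradeoff: the more accurately a rule balances supply and demand, the better the divisions can use its prices to police a cartel. The lower bounds concern approximate equilibria, in which $\varepsilon$ is an arbitrarily small fraction of the loss.
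\end{abstract}

\section{Introduction}
Transfer prices allow a firm to coordinate its divisions without collecting their cost and revenue functions \cite{Hirshleifer}. Rokhlin and Ougolnitsky \cite{RO} showed that suitable prices can be learned from the observed differences between supply and demand by the SOLO FTRL algorithm of Orabona and P\'al \cite{OP}. In their model every division maximizes its current profit. They leave open what happens when divisions distort their quantities to influence future prices.

Individual manipulation can be removed by side payments \cite{GL}, but then the firm is no longer run by prices alone. Another hope is that manipulation is harmless when divisions are numerous. In one-shot double auctions with $N$ traders and regular value distributions, equilibria with trade lose a fraction of the surplus that is of order $N^{-2}$, or nearly so \cite{RSW,CS}. Divisions, however, interact repeatedly, and repetition can sustain collusion among many participants \cite{Green}. How small can the manager make the loss by choosing the price algorithm?

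We answer this question for guarantees of the form
\begin{equation}\label{eq:form}
\text{loss}\le A\varepsilon+B,
\end{equation}
where $\varepsilon$ measures how far the divisions are from equilibrium and $A$ is a constant. The loss accounts for the optimality gap and for the imbalance accumulated by any date. We assume common bounded prices, bounded and possibly fixed outputs, Lipschitz $\sigma$-strongly concave profits, and divisions of unknown patience that do not see each other's quantities. For $d\ge2$ commodities and a horizon $T\ge N^2$, the best possible $B$ is of order
\begin{equation}\label{eq:rate}
R_N=\min\{N^{-1/2},\ \sigma^{-1/3}N^{-2/3}\}.
\end{equation}
In particular, $B=O(1/N)$ is unattainable.

Our upper bound uses known ideas. Noisy monitoring limits collusion in large repeated games \cite{Green,AS,PRU}, and the sustainable distortions can be bounded through the statistical detectability of deviations \cite{SW}. Deliberate noise makes mechanisms approximately truthful \cite{MT}, and Hsu et al.\ \cite{HHRW} apply this to dual gradient descent in a one-shot allocation problem. For repeated allocation to discounting agents, Dai, Golrezaei and Jaillet \cite{DGJ} combine dual learning with VCG-type payments and construct a nearly truthful equilibrium. These works give sufficient conditions for good incentives. They do not determine whether a different price algorithm could avoid the cost of the noise.

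We show that none can. The closest negative result known to us is that a cost-function prediction market cannot combine privacy with a bounded loss of the market maker \cite{CPV}. It does not concern equilibrium behavior. Our construction borrows from the theory of collusion the punishments triggered by prices \cite{GP}, punishments in a second market \cite{BW}, and approximate equilibria over a finite horizon \cite{Radner}. The new difficulty is that the price rule is arbitrary and may be designed to break the cartel. We handle it by an improvement argument, related to the fact that few participants can be pivotal for a common decision \cite{MP}.

Section \ref{sec:2} describes the model. In Section \ref{sec:3} we add noise to the SOLO FTRL algorithm and prove (\ref{eq:form}) for time-dependent profit functions (Theorem \ref{th:1}). Section \ref{sec:4} contains the main results. Theorem \ref{th:2} turns the accuracy of an arbitrary price rule into a collusive approximate equilibrium of a static firm. Theorem \ref{th:3} shows that the rate (\ref{eq:rate}) is optimal.

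\section{Strategic divisions}\label{sec:2}
Consider $N$ divisions, $d$ commodities and periods $t=1,\dots,T$. In period $t$ the manager announces a price vector $\lambda_t\in\Lambda=[-2,2]^d$. Division $i$ then selects a net output $z_{t,i}\in Z_i$ and earns
\[ f_{t,i}(z_{t,i})+\langle\lambda_t,z_{t,i}\rangle. \]
Positive components of $z_{t,i}$ are sold within the firm, and negative ones are bought. Fix $\sigma\in[0,1]$. We write $\|\cdot\|$ for the Euclidean norm and put $1/0=\infty$.

\begin{description}
\item[Assumption 1.] The sets $Z_i\subset[-1,1]^d$ are convex and compact. There are base plans $z_i^0\in Z_i$ with $\sum_i z_i^0=0$. A point of $Z_i$ remains in $Z_i$ when any of its coordinates is replaced by the same coordinate of $z_i^0$.
\item[Assumption 2.] The functions $f_{t,i}(z)+\sigma\|z\|^2/2$ are concave, $f_{t,i}(z_i^0)=0$, and $|f_{t,i}(z)-f_{t,i}(z')|\le\|z-z'\|_1$.
\end{description}

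After a change of units this covers the model of \cite{RO} with downward closed production and sales sets, for instance boxes. There $z_i^0=0$, and $f_{t,i}$ is the revenue or the negative cost. Nonzero base plans allow fixed deliveries between divisions.

The functions $f_{t,i}$ may depend on a random state $\omega$ with an arbitrary distribution. The state also contains all private signals and random devices of the divisions. A \emph{strategy} of division $i$ selects $z_{t,i}$ as a function of $\lambda_1,\dots,\lambda_t$ and of its information about $\omega$. This information includes $f_{t,i}$ and is otherwise arbitrary. The quantities of other divisions are not observed.

A \emph{price rule} selects $\lambda_t\in\Lambda$ as a function of all earlier individual quantities and of a random seed $\zeta$. The seed is independent of $\omega$ and hidden from the divisions. The rule is public and may depend on $N,T,d,\sigma$. All maps are assumed measurable.

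Define the excess supply and the normalized stock by
\[ D_t=\frac1N\sum_{i=1}^N z_{t,i},\qquad s_t=\frac1T\sum_{\tau=1}^t D_\tau. \]
As in \cite{RO}, we compare the profit with that of the best balanced plan of each period,
\[ F_t^*=\max\Big\{\sum_i f_{t,i}(z_i):\ z_i\in Z_i,\ \sum_i z_i=0\Big\}. \]
The \emph{optimality gap}, the \emph{imbalance} and the \emph{loss} are
\[ \G=\frac1{NT}\E\sum_{t=1}^T\Big(F_t^*-\sum_i f_{t,i}(z_{t,i})\Big),\qquad
\I=\E\max_{t\le T}\|s_t\|_\infty,\qquad \Loss=\max\{\G,\I\}. \]

Let $\pi_{t,i}(\lambda)=\max_{z\in Z_i}(f_{t,i}(z)+\langle\lambda,z\rangle)$. The \emph{shortfall} of division $i$ in period $t$ and its mean are
\[ \rho_{t,i}=\pi_{t,i}(\lambda_t)-f_{t,i}(z_{t,i})-\langle\lambda_t,z_{t,i}\rangle\ge0,\qquad
\rho_i=\frac1T\E\sum_{t=1}^T\rho_{t,i}. \]
A \emph{myopic} division cares about its current profit, and its \emph{regret} is $\varepsilon_i=\rho_i$. A \emph{patient} division cares about its average profit
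\[ U_i=\frac1T\sum_{t=1}^T\big(f_{t,i}(z_{t,i})+\langle\lambda_t,z_{t,i}\rangle\big). \]
Its regret $\varepsilon_i$ is the supremum of the increase of $\E U_i$ over all unilateral changes of its strategy, with the resulting changes of prices taken into account. Put
\[ \varepsilon=\frac1N\sum_{i=1}^N\varepsilon_i. \]
A strategy profile is an equilibrium exactly when $\varepsilon=0$.

By a \emph{firm} we mean the sets, functions and information described above, together with a list of the patient divisions. A firm is \emph{static} if its functions are nonrandom and independent of $t$. A price rule is called \emph{$(A,B)$-accurate} if $\Loss\le A\varepsilon+B$ for every firm with only myopic divisions and every strategy profile. Thus accuracy is a purely nonstrategic property.

Below, $c$ and $C$ are positive absolute constants and $C_d$ depends only on $d$. Their values may change from line to line. We also put
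\[ \Phi(u)=\min\{u,\ u^2/\sigma\},\qquad u>0. \]

\section{Dynamic problem}\label{sec:3}
Take a noise level $b\ge0$ and independent standard Gaussian vectors $\xi_t\in\mathbb R^d$. Consider the rule
\begin{equation}\label{eq:alg}
Y_t=D_t+b\sqrt T\,\xi_t,\qquad
Q_t=\Big(\sum_{\tau\le t}\|Y_\tau\|^2\Big)^{1/2},\qquad
\lambda_t=\Pi_\Lambda\Big(-\frac{\sum_{\tau<t}Y_\tau}{Q_{t-1}}\Big),
\end{equation}
where $\Pi_\Lambda$ is the Euclidean projection and $0/0=0$. This is SOLO FTRL on $\Lambda$ with the regularizer $\|\lambda\|^2/2$. For $b=0$ it differs from the rule of \cite{RO} only by the projection.

By \cite[Theorem 1]{OP}, for any sequence $Y_t$ and any $\lambda\in\Lambda$,
\begin{equation}\label{eq:OP}
\sum_{t=1}^T\langle Y_t,\lambda_t-\lambda\rangle\le
\Big(\frac{\|\lambda\|^2}2+2.75\Big)Q_T
+3.5\min\{\sqrt{T-1},\operatorname{diam}\Lambda\}\max_{t\le T}\|Y_t\|.
\end{equation}

\begin{lemma}\label{lem:1}
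Under the rule (\ref{eq:alg}), for any firm and any strategies,
\[ \Loss\le\frac1N\sum_{i=1}^N\rho_i+C_d\,(b+T^{-1/2}). \]
In particular, this rule is $(1,C_d(b+T^{-1/2}))$-accurate.
\end{lemma}
\begin{proof}
The vector $\xi_t$ is independent of $(\lambda_t,D_t)$. Hence
\[ \E\langle Y_t,\lambda_t\rangle=\E\langle D_t,\lambda_t\rangle,\qquad
\E Q_T\le\sqrt{dT(1+b^2T)}\le\sqrt d\,T(b+T^{-1/2}). \]
Weak duality gives $F_t^*\le\sum_i\pi_{t,i}(\lambda_t)$, that is,
\[ F_t^*-\sum_i f_{t,i}(z_{t,i})\le\sum_i\rho_{t,i}+N\langle\lambda_t,D_t\rangle. \]
Summing over $t$ and using (\ref{eq:OP}) with $\lambda=0$, we get the estimate of $\G$.

Fix a commodity $j$. Suppose that $\lambda_{t,j}=-2$ and $z_{t,i,j}>z_{i,j}^0$. By Assumptions 1 and 2, returning this coordinate to its base value raises the current profit by at least $z_{t,i,j}-z_{i,j}^0$. Therefore $\lambda_{t,j}=-2$ implies $D_{t,j}\le N^{-1}\sum_i\rho_{t,i}$.

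Given $t$, let $\tau\le t$ be the last period with $\lambda_{\tau,j}>-2$. It exists since $\lambda_1=0$. By (\ref{eq:alg}), $\sum_{v<\tau}Y_{v,j}\le2Q_T$, and so
\[ Ts_{t,j}\le2Q_T+b\sqrt T\max_{l\le T}\Big|\sum_{v\le l}\xi_{v,j}\Big|+1
+\frac1N\sum_{v=1}^T\sum_{i=1}^N\rho_{v,i}. \]
The same bound holds for $-Ts_{t,j}$. By Doob's inequality the expectation of the maximum on the right is at most $2\sqrt T$. This gives the estimate of $\I$.
\end{proof}

It remains to bound the shortfalls of the patient divisions.

\begin{lemma}\label{lem:2}
Under the rule (\ref{eq:alg}) with $b>0$, every patient division satisfies
\[ \rho_i\le2\varepsilon_i+8d^2\,\Phi\big(1/(Nb)\big). \]
\end{lemma}
\begin{proof}
Let division $i$ switch in every period to a maximizer $\widetilde z_{t,i}$ of its current profit. Denote by $P$ and $P'$ the laws of $(\omega,Y_1,\dots,Y_T)$ before and after the switch. Given $\omega,Y_1,\dots,Y_{t-1}$, the vector $Y_t$ is Gaussian with covariance $b^2T I_d$ under both laws, and the means differ by $(\widetilde z_{t,i}-z_{t,i})/N$. By Assumptions 1 and 2,
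\[ \|\widetilde z_{t,i}-z_{t,i}\|^2\le4d,\qquad
\sigma\|\widetilde z_{t,i}-z_{t,i}\|^2\le2\rho_{t,i}. \]
The chain rule for relative entropy gives
\[ \mathrm{KL}(P\|P')=\frac1{2N^2b^2T}\sum_{t=1}^T\E\|\widetilde z_{t,i}-z_{t,i}\|^2
\le\frac{\min\{2d,\rho_i/\sigma\}}{N^2b^2}, \]
where for $\sigma=0$ the second entry of the minimum is omitted. Since $|\pi_{t,i}(\lambda_t)-\pi_{t,i}(0)|\le2d$ and the law of $\omega$ is unchanged, Pinsker's inequality shows that the switch changes $\E\pi_{t,i}(\lambda_t)$ by at most
\[ \gamma_i=\frac{4d}{Nb}\min\Big\{\sqrt d,\ \sqrt{\frac{\rho_i}{2\sigma}}\Big\}. \]
The switch also removes the shortfall, so $\varepsilon_i\ge\rho_i-\gamma_i$. It remains to use $\gamma_i\le4d^{3/2}/(Nb)$ and $\gamma_i\le\rho_i/2+4d^2/(\sigma N^2b^2)$.
\end{proof}

Since $\Phi(1/(NR_N))\le R_N$, the two lemmas give the following result.

\begin{theorem}\label{th:1}
Under Assumptions 1 and 2, for any firm and any strategy profile, the rule (\ref{eq:alg}) with $b>0$ satisfies
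\begin{equation}\label{eq:upper}
\Loss\le2\varepsilon+C_d\Big(b+\Phi\Big(\frac1{Nb}\Big)+\frac1{\sqrt T}\Big).
\end{equation}
For $b=R_N$ we have $\Loss\le2\varepsilon+C_d(R_N+T^{-1/2})$.
\end{theorem}

\begin{remark}
The theorem also covers divisions that play an exact best response for a discounted criterion with any factor $\delta\in(0,1]$, if we put $\varepsilon_i=0$ for them. A switch that starts in period $\tau$ obeys the same entropy bound. Hence $\sum_{t\ge\tau}\delta^t(\E\rho_{t,i}-\gamma_i)\le0$ for all $\tau$. Multiply this inequality by $\delta^{-1}$ for $\tau=1$ and by $\delta^{-\tau}-\delta^{1-\tau}$ for $\tau>1$. Summation gives $\rho_i\le\gamma_i$.
\end{remark}

\section{Static problem}\label{sec:4}
In (\ref{eq:upper}), accuracy of order $b$ comes with a strategic term of order $\Phi(1/(Nb))$. We now show that every price rule faces this tradeoff.

The idea is as follows. Suppose that producers agree to withhold the first commodity. From the prices alone, the divisions can compute what the stock would be if everyone kept the agreement. An accurate rule holds the true stock within about $B$ of zero. One secret additional unit per period therefore shifts the computed stock by about $1/N$, against a background of size $B$. Next, let supply and demand for the second commodity be very inelastic. Its price can then be moved by a constant at a cost smaller than $B$. Linking this price to the computed stock creates an expected fine of order $1/(NB)$ per secret unit.

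\begin{theorem}\label{th:2}
Let $d\ge2$, let $T$ be even and $N$ be a multiple of $3$. Suppose that
\begin{equation}\label{eq:range}
M\ge2,\qquad M^2/N\le B\le M^{-10}.
\end{equation}
For any $(M,B)$-accurate price rule there are a static firm satisfying Assumptions 1 and 2, with $N/3$ patient divisions, and a strategy profile such that
\[ \G\ge\frac c{M^6}\,\Phi\Big(\frac1{NB}\Big)-B,\qquad
\varepsilon\le\frac CM\,(\G+B). \]
\end{theorem}

\begin{proof}
(1) \emph{The firm and the strategies.} The outputs of all commodities except the first two are fixed at zero and omitted from the notation. Put $n=N/3$ and
\begin{equation}\label{eq:par}
w=MB,\quad r=\frac1{M^2},\quad \beta=M^3B,\quad
p=\frac r{4Nw}=\frac1{4M^3NB},\quad
h=\min\Big\{1,\frac p{2\sigma}\Big\},\quad \Delta=ph.
\end{equation}
By (\ref{eq:range}) we have $\beta\le1$, $p\le M^{-5}$, $\sqrt B\le M^{-5}$ and $Nw\ge1$. The function $g(q)=pq/2-\sigma q^2/2$ satisfies $0\le g'\le p/2$ on $[0,h]$, and $g(h)\ge\Delta/4$.

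The firm has $n$ divisions of each of three kinds:
\[
\begin{array}{lll}
\text{producers (patient):}& Z_i=[0,h]\times\{1\},& f_i(z)=g(z_1),\\[2pt]
\text{buyers (myopic):}& Z_i=[-h,0]\times\{-1\},& f_i(z)=g(-z_1),\\[2pt]
\text{dealers (myopic):}& Z_i=[-1,1]\times[-\beta,\beta],& f_i(z)=-z_1^2/2-z_2^2/(2\beta).
\end{array}
\]
Assumptions 1 and 2 hold with the base plans $(0,1)$, $(0,-1)$, $(0,0)$. The plan $(h,1)$, $(-h,-1)$, $(0,0)$ is balanced and maximizes every $f_i$, so it is optimal. The state $\omega$ is uniform on $[0,1]$ and is seen by the dealers only.

Put $p_t=p$ for $t\le T/2$ and $p_t=0$ afterwards. The \emph{cartel strategy} of a producer selects the smallest maximizer of
\begin{equation}\label{eq:cartel}
g(q)+(\lambda_{t,1}-p_t)q,\qquad q\in[0,h].
\end{equation}
An \emph{agreement} $\varphi=(\varphi_1,\dots,\varphi_n)$ prescribes to each producer its outputs $\varphi_{t,i}(\lambda_1,\dots,\lambda_t)\in[0,h]$ of the first commodity. A producer is \emph{exceptional} if $\varphi_i$ is not the cartel strategy. We call an agreement \emph{admissible} if it has at most $k=11M/\Delta$ exceptional producers. Note that
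\begin{equation}\label{eq:k}
\frac{kh}N=44M^4B\le\frac{44\sqrt B}M,\qquad
\frac{k\Delta}N=\frac{11M}N\le\frac{11B}M.
\end{equation}

A buyer always purchases the smallest amount that maximizes its current profit. With $\clip(x)=\max\{-1,\min\{1,x\}\}$, a dealer selects
\[ \big(\clip(\lambda_{t,1}),\ \beta\clip(\lambda_{t,2}-\theta_t)\big),\qquad
\theta_t=\begin{cases}0,&t\le T/2,\\ r\chi,&t>T/2.\end{cases} \]
The sign $\chi$ is defined as follows. Write $s=s_{T/2,1}$. Let $\widehat s$ be the value that $s$ would have if all divisions had responded to the observed prices $\lambda_1,\dots,\lambda_{T/2}$ as prescribed. Then
\begin{equation}\label{eq:coin}
\chi=1\quad\text{if}\quad\omega\le\frac12+\frac14\clip(\widehat s/w),\qquad
\chi=-1\quad\text{otherwise}.
\end{equation}
Thus a dealer responds optimally to the price $\lambda_t-(0,\theta_t)$. Its optimal profit has a $\beta$-Lipschitz derivative in the second price, so
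\begin{equation}\label{eq:dealer}
\rho_{t,i}\le\beta r^2/2\le B/M\quad\text{for every dealer.}
\end{equation}
We write $\E_\varphi$ and $\Prob_\varphi$ when the producers follow $\varphi$ and the dealers use $\varphi$ to compute $\widehat s$. In this case $\widehat s=s$. An overline denotes the average over $t=1,\dots,T$.

\medskip
(2) \emph{Consequences of accuracy.} We claim that for every admissible $\varphi$ and every producer $i$,
\begin{equation}\label{eq:three}
m:=\E_\varphi\overline{|\lambda_{t,1}|}\le C\sqrt B+p,\qquad
\Prob_\varphi(|s|>w/2)\le\frac CM,\qquad
\E_\varphi\Big|U_i-\frac{r\chi}2\Big|\le\frac{Cr}M.
\end{equation}

Consider an auxiliary firm in which all divisions are myopic and the producers have the functions $g(z_1)-p_tz_1$. It satisfies Assumptions 1 and 2. Let its divisions use the strategies of step (1). The rule sees only quantities, so prices and quantities are the same as in the original firm. Denote the gap, loss and average regret of the auxiliary firm by $\G^\circ$, $\Loss^\circ$, $\varepsilon^\circ$.

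In this firm the buyers and the nonexceptional producers have zero regret. An exceptional producer has regret at most $h(m+p)$. By (\ref{eq:dealer}) and accuracy,
\begin{equation}\label{eq:aux}
\varepsilon^\circ\le\frac{kh}N(m+p)+\frac BM,\qquad
\Loss^\circ\le M\varepsilon^\circ+2B.
\end{equation}
The spare factor $2$ will be used in Theorem \ref{th:3}.

Put $a=p/(2+2\sigma)\le h$. In the first half of the horizon the balanced plan $(0,1)$, $(-a,-1)$, $(a,0)$ consists of optimal responses of the auxiliary divisions to the price $(a,0)$. In the second half the same is true for the plan $(h,1)$, $(-h,-1)$, $(0,0)$ and the price $(0,0)$. Let $a_t=a$ in the first half and $a_t=0$ in the second. Then $F_t^*-\sum_if_{t,i}(z_{t,i})$ equals $Na_tD_{t,1}$ plus the sum of the shortfalls of the actions $z_{t,i}$ evaluated at the price $(a_t,0)$. Keeping only the dealers' terms and writing $u_t=\lambda_{t,2}-\theta_t$, we obtain
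\begin{equation}\label{eq:quad}
\E_\varphi\overline{(\clip(\lambda_{t,1})-a_t)^2}
+\beta\,\E_\varphi\overline{\clip(u_t)^2}
\le6(\G^\circ-a\,\E_\varphi s)\le12\Loss^\circ.
\end{equation}
Since $|\lambda_{t,1}|\le2|\clip(\lambda_{t,1})|$, it follows that $m\le7\sqrt{\Loss^\circ}+p$. Substitute this into (\ref{eq:aux}) and use (\ref{eq:k}):
\[ \Loss^\circ\le C\big(\sqrt{B\Loss^\circ}+B\big). \]
Hence $\Loss^\circ\le CB$. This proves the first inequality in (\ref{eq:three}). The second follows from $\E_\varphi|s|\le CB$ and Markov's inequality.

For the third, note that $s_{T,2}=(\beta/3)\,\overline{\clip(u_t)}$. Also $|u_t-\clip(u_t)|\le2\clip(u_t)^2$, because $|u_t|\le3$. Therefore, by (\ref{eq:quad}),
\[ \E_\varphi\Big|\overline{\lambda_{t,2}}-\frac{r\chi}2\Big|
=\E_\varphi|\overline{u_t}|\le\frac{27\Loss^\circ}\beta\le\frac C{M^3}=\frac{Cr}M. \]
A producer sells one unit of the second commodity in each period, so
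\[ \E_\varphi\big|U_i-\overline{\lambda_{t,2}}\big|\le h(m+p)\le CM^{-5}. \]
This proves (\ref{eq:three}).

\medskip
(3) \emph{Secret deviations.} Let an admissible agreement $\varphi'$ differ from $\varphi$ only in the strategy of producer $i$. Write $\E_{\varphi'|\varphi}$ when the producers follow $\varphi'$ while the dealers still use $\varphi$. This describes a unilateral deviation from $\varphi$. Along the realized prices put
\[ \Psi=\frac1T\sum_{t\le T/2}(\varphi'_{t,i}-\varphi_{t,i}),\qquad |\Psi|\le h/2. \]
We claim that secrecy acts as a tax at the rate $p$:
\begin{equation}\label{eq:tax}
\big|\E_{\varphi'|\varphi}U_i-\E_{\varphi'}(U_i-p\Psi)\big|\le C\Delta/M.
\end{equation}

In both situations the first half of the play is the same function of the seed $\zeta$, and the whole play is the same function of $(\zeta,\chi)$. Let $U^+$ and $U^-$ be the values of $U_i$ for $\chi=1$ and $\chi=-1$. These, as well as $s$ and $\Psi$, are functions of $\zeta$. The situations differ only in (\ref{eq:coin}): we have $\widehat s=s$ under $\E_{\varphi'}$ and $\widehat s=s-\Psi/N$ under $\E_{\varphi'|\varphi}$. Thus
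\[ \E_{\varphi'|\varphi}U_i-\E_{\varphi'}U_i=\frac14\E\big((U^+-U^-)H\big), \]
where
\[ H=\clip(s/w+H_0)-\clip(s/w),\qquad H_0=-\frac\Psi{Nw}. \]
Here $rH_0/4=-p\Psi$ and $|H_0|\le h/(2Nw)\le1/2$. The number $H$ lies between $0$ and $H_0$, and it equals $H_0$ if $|s|\le w/2$. So the left-hand side of (\ref{eq:tax}) does not exceed
\[ \frac h{8Nw}\Big(\E|U^+-U^--r|+r\,\Prob_{\varphi'}(|s|>w/2)\Big). \]
Given $\zeta$, each value of $\chi$ has probability at least $1/4$. Hence
\[ \E|U^+-U^--r|\le\E|U^+-r/2|+\E|U^-+r/2|\le4\,\E_{\varphi'}|U_i-r\chi/2|. \]
Now (\ref{eq:tax}) follows from (\ref{eq:three}), applied to $\varphi'$, since $hr/(Nw)=4\Delta$.

\medskip
(4) \emph{Choice of the agreement.} The rule itself may react to a deviation by improving the prices. But then it improves them for all producers, and this cannot be repeated many times.

Let $U^0$ be the average profit that the cartel strategy yields along the realized prices, and put $V(\varphi)=\E_\varphi U^0$. Then $|V|\le5$. Start from the agreement without exceptional producers. As long as some change of one producer's strategy raises $V$ by more than $\Delta/M$, make such a change. The process stops after at most $10M/\Delta$ steps. Denote the resulting agreement by $\varphi$. Since $M/\Delta\ge1$, every $\varphi'$ that differs from $\varphi$ in at most one strategy is admissible, and
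\begin{equation}\label{eq:local}
V(\varphi')\le V(\varphi)+\Delta/M.
\end{equation}

\medskip
(5) \emph{The regret and the gap.} Consider the profile defined by this $\varphi$. A producer has no information about $\omega$, so each of its deviations is of the form studied in step (3). Private randomization would only average such deviations.

Let $i$ be nonexceptional. Then $\E_\varphi U_i=V(\varphi)$. The cartel strategy maximizes (\ref{eq:cartel}) in each period, so for any deviation $U_i-p\Psi\le U^0$ along every price path. By (\ref{eq:tax}) and (\ref{eq:local}),
\[ \E_{\varphi'|\varphi}U_i\le V(\varphi')+C\Delta/M\le\E_\varphi U_i+C\Delta/M. \]
Thus $\varepsilon_i\le C\Delta/M$.

For an exceptional producer the same comparison gives $U_i-p\Psi\le U^0+\Delta$, while $\E_\varphi U_i\ge V(\varphi)-h(m+p)$. Hence $\varepsilon_i\le C(\Delta+h\sqrt B)$ by (\ref{eq:three}), (\ref{eq:tax}) and (\ref{eq:local}). By (\ref{eq:k}), these producers together contribute at most $CB/M$ to $\varepsilon$. The buyers have zero regret, and the dealers satisfy (\ref{eq:dealer}). Therefore
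\begin{equation}\label{eq:eps}
\varepsilon\le C(\Delta+B)/M.
\end{equation}

Finally, let $t\le T/2$. If $\lambda_{t,1}\le p/2$, the nonexceptional producers supply none of the first commodity. If $\lambda_{t,1}>p/2$, the buyers purchase none of it. In either case at least $n-k$ divisions have $f_i$ below its maximum by $g(h)\ge\Delta/4$. The optimal plan maximizes every $f_i$, so
\begin{equation}\label{eq:gap}
\G\ge\frac{(n-k)\Delta}{8N}\ge\frac\Delta{24}-\frac{2B}M.
\end{equation}
By (\ref{eq:par}), $\Delta\ge\Phi(1/(NB))/(32M^6)$. Together with (\ref{eq:eps}) and (\ref{eq:gap}) this proves the theorem.
\end{proof}

For fixed $M$ the strategic term in Theorem \ref{th:2} has the same order as in (\ref{eq:upper}). At the most accurate end of the range, a large number of divisions gives no protection.

\begin{corollary}
Let $d\ge2$ and $\kappa>0$, and consider the rule (\ref{eq:alg}) with $b=0$. There is $c_0=c_0(d,\kappa)>0$ with the following property. For all sufficiently large multiples $N$ of $3$ and all even $T\ge N^2$, some static firm has a strategy profile with $\G\ge c_0$ and $\varepsilon\le\kappa\G$.
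\end{corollary}
\begin{proof}
By Lemma \ref{lem:1} the rule is $(M,M^2/N)$-accurate for every large constant $M$. For $N\ge M^{12}$, Theorem \ref{th:2} with $B=M^2/N$ gives $\G\ge cM^{-10}-B$. For large $N$ we have $B\le\G$, and so $\varepsilon\le2C\G/M$. It suffices to take $M\ge2C/\kappa$.
\end{proof}

The last theorem makes no accuracy assumption and involves static firms only.

\begin{theorem}\label{th:3}
Let $d\ge2$ and $A\ge1$, let $T$ be even, and let $N\ge CA^{40}$ be a multiple of $3$. For any price rule there are a static firm satisfying Assumptions 1 and 2 and a strategy profile such that
\[ \Loss>A\varepsilon+cA^{-5}R_N. \]
\end{theorem}
\begin{proof}
Put $M=C_1A^2$, where $C_1\ge2$ is a large absolute constant, and assume that $N\ge M^{20}$. Take the parameters (\ref{eq:par}) with
\[ B=\min\bigg\{\Big(\frac A{4M^3N}\Big)^{1/2},\
\Big(\frac A{32\sigma M^6N^2}\Big)^{1/3}\bigg\}. \]
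This is the solution of the equation $A\Delta=B$. We have
\[ \frac{M^2}N\le\frac{N^{-2/3}}{4M^2}\le\frac{R_N}{4M^2}\le B\le N^{-1/2}\le M^{-10}. \]
So (\ref{eq:range}) holds, and $\Delta=B/A\ge R_N/(4C_1^2A^5)$. Suppose that
\begin{equation}\label{eq:contr}
\Loss\le A\varepsilon+\Delta/48
\end{equation}
for all static firms and all strategy profiles.

In the proof of Theorem \ref{th:2}, accuracy was used only in step (2). We repeat this step with another auxiliary firm: the static firm of step (1) with all divisions declared myopic. Its clearing price is zero, so (\ref{eq:quad}) holds with $a=0$. Passing from $g(z_1)-p_tz_1$ to $g(z_1)$ increases a shortfall by at most $ph=\Delta$. Hence, by (\ref{eq:contr}), the loss of this firm satisfies
\[ \Loss^\circ\le A\Big(\frac{kh}N(m+p)+\frac BM+\Delta\Big)+\frac\Delta{48}
\le M\Big(\frac{kh}N(m+p)+\frac BM\Big)+2B. \]
This is the bound provided by (\ref{eq:aux}).

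The rest of that proof is unchanged. It yields a profile of a static firm satisfying (\ref{eq:eps}) and (\ref{eq:gap}), with constants independent of $C_1$. For this profile
\[ \Loss-A\varepsilon\ge\Delta\Big(\frac1{24}-\frac{2A}M-\frac{CA(1+A)}M\Big)>\frac\Delta{48} \]
if $C_1$ is large enough. This contradicts (\ref{eq:contr}).
\end{proof}

The regret can also be made polynomially smaller than the loss. For $A=N^\alpha$ with $0<\alpha<1/40$ and large $N$, Theorem \ref{th:3} gives a profile with $\Loss\ge cN^{-5\alpha}R_N$ and $\varepsilon\le N^{-\alpha}\Loss$. We made no attempt to optimize the constants or the powers of $A$ and $M$.

\section{Conclusion}
Under Assumptions 1 and 2, for $d\ge2$ and $T\ge N^2$, we found the optimal order of $B$ in the guarantee (\ref{eq:form}) for common bounded transfer prices. It is $N^{-2/3}$ for a fixed positive strong concavity parameter and $N^{-1/2}$ for concave profits. The noisy SOLO FTRL algorithm attains it using the total excess supply only (Theorem \ref{th:1}). Observing each division separately does not improve the order (Theorem \ref{th:3}).

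Our lower bounds leave several cases open.
\begin{itemize}
\item Exact equilibria. Theorem \ref{th:1} covers them, but the profiles of Section \ref{sec:4} have a positive average regret. We do not exclude a better guarantee that holds only for $\varepsilon=0$.
\item Special firms. The construction uses two commodities, fixed deliveries of one of them, and both myopic and patient divisions. Narrower classes of firms may admit better rates.
\item Free storage. We used the imbalance in the middle of the horizon. If only the final imbalance is costly, the manager has more room to hide individual quantities.
\item Individual prices. Step (4) of the proof of Theorem \ref{th:2} relies on all producers facing the same prices. It does not apply to individual prices or side payments.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AS} Al-Najjar, N.I., Smorodinsky, R.: Large nonanonymous repeated games. Games Econ. Behav. 37, 26--39 (2001)
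\bibitem{BW} Bernheim, B.D., Whinston, M.D.: Multimarket contact and collusive behavior. RAND J. Econ. 21, 1--26 (1990)
\bibitem{CS} Cripps, M.W., Swinkels, J.M.: Efficiency of large double auctions. Econometrica 74, 47--92 (2006)
\bibitem{CPV} Cummings, R., Pennock, D.M., Wortman Vaughan, J.: The possibilities and limitations of private prediction markets. In: Proc. ACM Conference on Economics and Computation (2016)
\bibitem{DGJ} Dai, Y., Golrezaei, N., Jaillet, P.: Efficiency, feasibility, and incentive-awareness in constrained online resource allocation. arXiv:2507.09473 (version of July 2026)
\bibitem{Green} Green, E.J.: Noncooperative price taking in large dynamic markets. J. Econ. Theory 22, 155--182 (1980)
\bibitem{GP} Green, E.J., Porter, R.H.: Noncooperative collusion under imperfect price information. Econometrica 52, 87--100 (1984)
\bibitem{GL} Groves, T., Loeb, M.: Incentives in a divisionalized firm. Manag. Sci. 25, 221--230 (1979)
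\bibitem{Hirshleifer} Hirshleifer, J.: On the economics of transfer pricing. J. Bus. 29, 172--184 (1956)
\bibitem{HHRW} Hsu, J., Huang, Z., Roth, A., Wu, Z.S.: Jointly private convex programming. In: Proc. ACM-SIAM Symposium on Discrete Algorithms (2016). arXiv:1411.0998
\bibitem{MP} Mailath, G.J., Postlewaite, A.: Asymmetric information bargaining problems with many agents. Rev. Econ. Stud. 57, 351--367 (1990)
\bibitem{MT} McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: Proc. IEEE Symposium on Foundations of Computer Science (2007)
\bibitem{OP} Orabona, F., P\'al, D.: Scale-free online learning. Theor. Comput. Sci. 716, 50--69 (2018)
\bibitem{PRU} Pai, M.M., Roth, A., Ullman, J.: An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801 (2014)
\bibitem{Radner} Radner, R.: Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. J. Econ. Theory 22, 136--154 (1980)
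\bibitem{RO} Rokhlin, D.B., Ougolnitsky, G.A.: SOLO FTRL algorithm for production management with transfer prices. arXiv:2107.12432 (2021)
\bibitem{RSW} Rustichini, A., Satterthwaite, M.A., Williams, S.R.: Convergence to efficiency in a simple market with incomplete information. Econometrica 62, 1041--1063 (1994)
\bibitem{SW} Sugaya, T., Wolitzky, A.: Monitoring versus discounting in repeated games. Econometrica 91, 1727--1761 (2023)
\end{thebibliography}

\end{document}
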